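# A Dichotomy for Partitioning Users over Finite Superposition Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the partition problem, $K$ active users out of $N$ use a multi-access channel to agree on $K$ groups with one active user in each. Such a partition carries only about $K\log e$ bits. We determine the order of the number of slots needed to obtain it, for every number $r$ of feedback rounds and every nontrivial finite superposition channel. In these channels the inputs add in a finite commutative monoid, and all users observe the same, possibly noisy, function of the sum. For a fixed channel and error probability, known $K\to\infty$ and $N\ge K^3$, exactly two behaviors occur. If the channel satisfies two explicit conditions that let it certify a lone transmitter, the answer is $\Theta(K\log^{(r)}K)$, where $\log^{(r)}$ is the $r$-fold logarithm, truncated below at 1. Otherwise it is $\Theta(K\log K)$, even with unlimited feedback. The second class contains the Boolean channel, the modular adders, and every channel whose transition probabilities are all positive. We also give the classification when a constant fraction of spare groups is allowed.

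**Index Terms**—partition information, conflict resolution, feedback, converse bounds, perfect hashing.

## I. Introduction

Users who share a resource can take turns without learning who the others are. Wu, Wei, Wang, Vaidyanathan and Yuan [1] built a reservation problem on this observation. Out of a population $\mathcal N=\{1,\dots,N\}$, an unknown set of $K$ users is active. They transmit for $T$ slots. From the channel outputs, everyone computes the same partition of $\mathcal N$ into $K$ groups, which should separate the active users.

A scheduler who knows the active set can describe a suitable partition with about $\log(K^K/K!)\approx K\log e$ bits, the *partition information*. Identifying the active set takes $\log\binom NK$ bits. The question behind [1] is how much of this saving survives when there is no scheduler and the information must pass through the channel. For the non-adaptive Boolean channel, [1] gives a scheme whose length is exponential in $K$, and a random coding bound for $K=2$. It leaves open converse bounds, random coding for larger $K$, and noise.

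We answer the question, up to constant factors and for $N\ge K^3$, for all finite superposition channels and all amounts of feedback. This class includes the Boolean channel, the collision channel with binary or ternary feedback, bounded counters, modular adders, and their noisy versions. The channels fall into two types:

1. If the channel can certify that a set holds exactly one active user, in the sense of Section IV, then $r$ rounds need $\Theta(K\log^{(r)}K)$ slots.
2. On every other nontrivial channel, $\Theta(K\log K)$ slots are needed, whatever the number of rounds.

Thus a fixed channel carries partition information at a positive rate exactly when it is of the first type and at least $\log^*K-O(1)$ rounds are available. The first type is fragile. It contains the noiseless collision channel, but an arbitrarily small fixed probability of reporting a collision as a success moves that channel to the second type.

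The main work lies in two converses. The first limits what $r$ rounds can achieve on any finite superposition channel, even one chosen to suit $K$. The second limits what unrestricted feedback can achieve without certificates.

Section II reviews related work and Section III gives the model. Section IV states the classification. Sections V and VI present the converses, and Section VII the matching schemes. Section VIII compares standard channels and Section IX concludes. The proofs are in the appendices.

## II. Related Work

Pippenger [3] and Hajek [4] isolated partitioning as the informational core of conflict resolution. With a central encoder it is the problem of minimal perfect hashing [5], which Kang and Yu [6] applied to scheduling feedback. The distributed problem was posed in [1] and studied for two users on a noisy Boolean channel in [2].

Some cases of our classification are known. Tree algorithms [7] separate $K$ users in $O(K)$ slots on the noiseless collision channel with feedback after every slot, and binary feedback was studied in [8]. Chlebus, De Marco and Talo [9] found the order $K\log K$ for naming anonymous stations on the noiseless Boolean channel. Zhang, Combes and Yang [10] study naming over general noisy channels, and also separate certifying outputs from channels of full support. Their results concern error exponents for a fixed number of users.

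The closest converses come from complexity theory. Sağlam and Tardos [11] proved that disjointness of two $k$-sets costs $\Theta(k\log^{(r)}k)$ bits with $r$ alternating messages. A partition scheme yields a disjointness protocol, so their theorem already gives an iterated-logarithm converse here. However, the reduction uses extra messages, and each costs another logarithm. Theorem 2 gives the correct iterate by a direct argument. Sağlam [12] proved an $\Omega(k\log k)$ bound for deciding Hamming weight by parity queries, and his inequality covers the noiseless modulo-2 adder. The resampling step of Theorem 3 generalizes his idea of inserting a time reversal into a random walk. Our version needs no inverses and tolerates noise.

We also borrow three standard tools. Planting a common element comes from disjointness lower bounds [13]. Revealing a few coordinates to decorrelate the rest is the pinning method [14], [15]. Our schemes adapt the definite-defectives rule [16] and separate decoding [17] from group testing.

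## III. System Model

### A. Formulation

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We write $\log^{(r)}$ for the $r$-fold iterate of $x\mapsto\max\{1,\log x\}$, with $\log^{(\infty)}x=1$. The least $r$ with $\log^{(r)}K=1$ is $\log^*K$.

A *finite superposition channel* consists of:

- a finite commutative monoid $(G,+,0)$ of states;
- an input alphabet $\mathcal X\subseteq G$ that contains the silent symbol $0$ and generates $G$;
- a transition law $W(y\mid s)$ from $G$ to a finite output alphabet $\mathcal Y$.

In each slot the state $s$ is the sum of the transmitted symbols. All users observe one output drawn from $W(\cdot\mid s)$, with independent noise in different slots.

Call $s$ and $s'$ equivalent if $W(\cdot\mid s+b)=W(\cdot\mid s'+b)$ for all $b\in G$. This relation respects addition, and merging equivalent states does not change the channel. We therefore assume that the channel is *reduced*, meaning that distinct states are inequivalent. We also assume that it is *nontrivial*, meaning $|G|\ge2$.

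Since $G$ is finite, there is $p\ge1$ such that $pa+pa=pa$ for every $a\in G$. The element $\bar a=pa$ does not depend on the choice of $p$. We write $\eta$ for the smallest positive value of $W$.

*An example.* The collision channel has $\mathcal X=\{0,1\}$ and $G=\{0,1,2^+\}$, where addition saturates at $2^+$. Here $p=2$ and $\bar1=2^+$. The Boolean channel has $G=\{0,1\}$ with $1+1=1$, so $\bar1=1$.

The active set is a uniformly random $K$-subset of $\mathcal N$, and $K$ is known. In slot $t$, an active user $i$ sends $\phi_t(i;y_1,\dots,y_{t-1})\in\mathcal X$, and inactive users are silent. After $T$ slots, the output sequence $\mathbf y$ determines a partition $g_{\mathbf y}:\mathcal N\to[M]$, where $M=\lfloor\rho K\rfloor$ for a constant $\rho\ge1$. The problem of [1] has $\rho=1$.

A scheme has *$r$ rounds* if its slots form at most $r$ consecutive blocks, and the length and inputs of each block depend only on the outputs of earlier blocks. Thus $r=1$ is the non-adaptive case, and $r=\infty$ imposes no restriction.

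### B. Performance Criteria

An error occurs if two active users are placed in the same group. Its probability is $P_e$. For $\epsilon\in(0,1)$, let $T_r$ be the least length of an $r$-round scheme with $P_e\le\epsilon$. Common randomness can be fixed by averaging, so we use it freely in constructions.

In the converses we replace the active set by $K$ independent uniform draws from $\mathcal N$, each acting as a separate transmitter. This changes $P_e$ by at most $K^2/N$, and it is the only use of the assumption $N\ge K^3$.

## IV. Main Result: Classification of Channels

The type of a channel is decided by two conditions.

**(U)** There are $a\in\mathcal X$, $b\in G$ and $y\in\mathcal Y$ with
$$W(y\mid b+a)>0=W(y\mid b+a+\bar a).$$

**(L)** There is $a\in\mathcal X$ such that either $\bar a+a\ne\bar a$, or
$$W(y\mid b+a)>0=W(y\mid b)\quad\text{for some }b\in G,\ y\in\mathcal Y.$$

Condition (U) supplies upper bounds on a count: some output is possible with one sender of $a$ and impossible with $p+1$ senders. Condition (L) supplies lower bounds: either the channel counts senders modulo an integer larger than one, or some output proves that a sender is present.

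**Theorem 1 (Classification).** *Fix a reduced, nontrivial finite superposition channel, $\epsilon\in(0,1)$ and $\rho\ge1$. As $K\to\infty$, uniformly in $N\ge K^3$ and $r\in\{1,2,\dots,\infty\}$,*
$$
T_r=\begin{cases}
\Theta\big(K\log^{(r)}K\big),&\text{if (U) holds, and (L) holds or }\rho>1,\\[2pt]
\Theta(K\log K),&\text{otherwise.}
\end{cases}
$$
*The implied constants depend only on the channel, $\epsilon$ and $\rho$.*

Appendix D deduces this from Theorems 2–4.

*Remark 1:* The type depends only on the addition table, the input alphabet and the zeros of $W$, so it can be read off by a finite check.

## V. Converse for a Limited Number of Rounds

**Theorem 2.** *Fix $\rho\ge1$ and $\beta,\gamma\in(0,1)$. Consider a sequence of finite superposition channels and $r$-round schemes, where the channel and $r$ may vary with $K$. Suppose that $N\ge K^3$, $\log^{(r)}K\to\infty$ and*
$$T\log|G|\le\tfrac12\beta\gamma\,K\log^{(r)}K .$$

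*(a) If $r\ge2$ or $\beta\le1/100$, then $\liminf P_e\ge(1-\gamma)^4$.*

*(b) If $r=1$ and $M=K$, then $\liminf P_e\ge(1-\gamma)^4/4$.*

The proof is in Appendix A. We split the transmitters into two halves and reveal the sum of each half in every slot. We then plant the same user in both halves. Each round can increase the precision with which this user is located by at most one exponential. It follows that, without planting, the posterior distributions of the two halves still overlap at the end. No partition can then keep the halves apart.

*Remark 2:* Let $\beta,\gamma\to1$. In the setting of Theorem 2, vanishing error with $M=K$ requires
$$T\log|G|\ge\big(\tfrac12-o(1)\big)K\log^{(r)}K. \tag{1}$$
Theorem 4(c) shows that this is tight within a factor of two. With $T=r=1$, (1) applies to any linear sketch, with values in a finite group, of $K$ keys from a universe of size at least $K^3$. To yield a minimal perfect hash function with vanishing error, the sketch needs $(\frac12-o(1))K\log K$ bits.

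## VI. Converse for Unlimited Feedback

**Theorem 3.** *Let $K\ge2$ and let $N$ be arbitrary. Let $P_s$ be the success probability of a scheme of length $T$, with any number of rounds, on $K$ independent uniform draws from $\mathcal N$.*

*(a) If (U) fails, then*
$$P_s^{1+p/K}\le\frac{(p+1)!\,(e\rho)^p}{K}\Big(|\mathcal Y|^p\,|G|^{p^2}\,\eta^{-p|G|}\Big)^{T/K}.$$

*(b) If (L) fails and $M=K$, then*
$$P_s\le\frac1K\,\eta^{-p|G|T/K}.$$

The proof is in Appendix B. For (a), we run the scheme with $K+p$ transmitters. An output sequence that separates $K$ users can also arise when any one of its groups holds $p$ extra users. There are $K$ choices for that group. Since probabilities sum to one, the scheme must make each choice unlikely by a factor of order $K$, and this costs order $\log K$ slots per group.

Exact copies of a user are too rare to serve as the extra users. The key step hides each copy in a separate part of the active set, by resampling that part while keeping its sum.

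## VII. Random Coding

**Theorem 4.** *The following hold as $K\to\infty$, uniformly in $N\ge K$.*

*(a) On every fixed nontrivial channel, one round of $O(K\log K)$ slots achieves $P_e\to0$ with $M=K$.*

*(b) Fix the channel, $\epsilon$ and $\rho$. If (U) holds, and (L) holds or $\rho>1$, then $T_r=O(K\log^{(r)}K)$ uniformly in $r$.*

*(c) Let $q$ be a prime with $K<q\le2K$, and take the noiseless channel with $\mathcal X=G=\mathbb Z_q$. If $\log^{(r)}K\to\infty$, there are $r$-round schemes with $M=K$, $P_e\to0$ and $T\log|G|\le(1+o(1))K\log^{(r)}K$.*

The proof is in Appendix C. In (b), the remaining users draw short random names in each round. Names certified by the channel become groups, and their holders leave. Spending $O(\log L)$ slots per user leaves only a fraction $O(1/L)$ of the users. The next round can therefore spend exponentially more on each of them.

## VIII. Comparison

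The table applies Theorem 1 to standard channels. All noise probabilities are fixed and lie strictly between 0 and 1.

| Channel | $M=K$ | $M=\lfloor\rho K\rfloor$, $\rho>1$ |
|---|---|---|
| Boolean, with or without noise | $K\log K$ | $K\log K$ |
| Adder modulo a fixed integer | $K\log K$ | $K\log K$ |
| Idle / success / collision | $K\log^{(r)}K$ | $K\log^{(r)}K$ |
| Success / failure | $K\log^{(r)}K$ | $K\log^{(r)}K$ |
| Collision / no collision | $K\log^{(r)}K$ | $K\log^{(r)}K$ |
| Any of the previous three with erasures | $K\log^{(r)}K$ | $K\log^{(r)}K$ |
| Collision / no collision, with false alarms in states 0 and 1 | $K\log K$ | $K\log^{(r)}K$ |
| Idle / success / collision, with some collisions reported as successes | $K\log K$ | $K\log K$ |
| Any nontrivial channel with $W>0$ everywhere | $K\log K$ | $K\log K$ |

Identification of the active users needs $\Omega(K\log(N/K))$ slots on every fixed channel, by counting outputs. For $N\ge K^3$, partitioning always replaces this by a cost whose order does not depend on $N$. On channels of the second type, and on all channels when $r=1$, that is the whole saving. It is then order-optimal to hash the population to $K^3$ names and identify the active names.

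## IX. Conclusion

For a fixed finite superposition channel and $N\ge K^3$, the cost of partitioning has one of two orders, and conditions (U) and (L) decide which. A linear number of slots requires certificates and $\log^*K-O(1)$ rounds. We have not determined the leading constants, and the best constant in (1) lies between $1/2$ and $1$. Channels that give different outputs to different users are outside our model.

## Appendix A: Proof of Theorem 2

Put $B=T\log|G|$, $\ell=\log^{(r)}K$ and $k=\lfloor K/2\rfloor$, and work with independent draws. Write each output as a function of the state and an independent noise variable. By averaging, fix all noise variables, and also the last draw if $K$ is odd, without increasing $P_e$. The other draws form two independent tuples $X,X'\in\mathcal N^k$. Let $\mu$ be the uniform measure on $\mathcal N$.

### A. Transcripts

For $j\ge1$, let the transcript $\Pi_j$ consist of:

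- the sum of the symbols sent by $X$, and that of $X'$, in every slot of the first $j$ rounds;
- the last $\theta$ coordinates of $X$ and of $X'$, where $\theta$ is chosen below.

Let $\Pi_0$ be trivial and put $n=k-\theta$. Then $\Pi_j$ determines the outputs of the first $j$ rounds. It has the form $(\Pi_{j-1},m_j,m_j')$, where $m_j$ is a function of $(\Pi_{j-1},X)$ and $m_j'$ is a function of $(\Pi_{j-1},X')$. Hence each event $\{\Pi_j=\pi\}$ is a product set, and $X,X'$ are independent given $\Pi_j$. The coordinates $X_1,\dots,X_n$ remain exchangeable, and the experiment is symmetric in $X$ and $X'$.

Given $X'$ and the revealed coordinates of $X$, the transcript takes at most $2^B$ values. So $I(X_1,\dots,X_n;\Pi_r)\le B$. Independence of the draws gives
$$\iota(\theta):=I(X_1;\Pi_r)\le B/(k-\theta).$$
By conditional independence and exchangeability,
$$\iota(\theta+1)-\iota(\theta)=I(X_1;X_2\mid\Pi_r).$$
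Summing over $\theta<\lceil\sqrt k\rceil$, we find such a $\theta$ with $I(X_1;X_2\mid\Pi_r)=O(K^{-1/2}\log K)$. Use this $\theta$ in part (a), and $\theta=0$ in part (b). In both cases
$$c:=B/n\le(1+o(1))\beta\gamma\ell .$$

Let $f_j,f_j'$ be the densities of $X_1,X_1'$ given $\Pi_j$, with respect to $\mu$. We have $\mathbb E\log f_j(X_1)=I(X_1;\Pi_j)\le c$. Since $x\log x\ge-1$, the positive part of $\log f_j(X_1)$ has mean at most $c+1$. Hence, for $L>1$,
$$P\big(f_j(X_1)>L\big)\le\frac{c+1}{\log L}.\tag{2}$$

### B. A planted common user

Let $Q$ be the law $P$ conditioned on $X_1=X_1'$, and call the common value $U$. Expectations $\mathbb E$ always refer to $P$. By Bayes' rule and conditional independence,
$$Q(\Pi_j=\pi,\,X=x)=P(\Pi_j=\pi,\,X=x)\,f_j'(x_1).\tag{3}$$

Put $\ell_j=\log^{(r-j+1)}K$, so that $\ell_1=\ell$, $\ell_{j}=2^{\ell_{j-1}}$ and $\ell_r=\log K$. Set $L_1=2^{\beta\ell}$, and $L_j=2^{\ell_j/100}$ for $j\ge2$. Let
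$$\mathcal E_j=\{f_j(U)\le L_j,\ f_j'(U)\le L_j\}.$$

Under $Q$, the messages $m_1,m_1'$ are independent and identically distributed given $U$. Jensen's inequality and (2) give
$$Q(\mathcal E_1)=\int P\big(f_1(u)\le L_1\mid X_1=u\big)^2\,d\mu(u)\ge(1-\gamma)^2-o(1).$$

For $j\ge2$, the density $f_j$ is determined by $(\Pi_{j-1},m_j)$, and hence by $(\Pi_{j-1},X)$. Applying (3) at time $j-1$ and then (2),
$$Q\big(\mathcal E_{j-1},\,f_j(U)>L_j\big)\le L_{j-1}\frac{c+1}{\log L_j}\le100(c+1)\,\ell_j^{\beta'-1},$$
where $\beta'=\max\{\beta,1/100\}<1$. The same bound holds for $f_j'$. These bounds sum to $o(1)$ over $j\ge2$, because $c=O(\log\ell_2)$, $\ell_2\to\infty$, and $\ell_j$ at least doubles at each step. Therefore
$$Q(\mathcal E_r)\ge(1-\gamma)^2-o(1).$$

Write $f=f_r$ and $f'=f_r'$. Put $L=K^{1/100}$ in part (a) and $L=K^\beta$ in part (b), so that $L\ge L_r$. Define
$$D=\{u:f(u)\le L,\ f'(u)\le L\},\qquad\kappa=\int_Dff'\,d\mu .$$
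By (3),
$$\mathbb E\kappa=Q(U\in D)\ge(1-\gamma)^2-o(1).\tag{4}$$

### C. Completing the proof of (a)

Let $h,h'$ be the densities of $(X_1,X_2)$ and $(X_1',X_2')$ given $\Pi_r$, with respect to $\mu^2$. Put
$$\Delta=\|h-f\otimes f\|_1+\|h'-f'\otimes f'\|_1 .$$
Pinsker's inequality and the choice of $\theta$ give $\mathbb E\Delta\le K^{-1/5}$ for large $K$. Conditional independence gives
$$\mathbb E\int hh'\,d\mu^2=N^2P(X_1=X_1',\,X_2=X_2')=1.$$
For $x,x'\in[0,L^2]$ and $z,z'\ge0$, truncating $z,z'$ at $L^2$ shows that
$$xx'\le zz'+L^2\big(|x-z|+|x'-z'|\big).$$
Apply this on $D\times D$ with $x=f\otimes f$, $x'=f'\otimes f'$, $z=h$ and $z'=h'$. We obtain $\mathbb E\kappa^2\le1+L^2\mathbb E\Delta=1+o(1)$.

By Cauchy–Schwarz, $\mathbb E\kappa\le L^{-1}+\big(\mathbb E\kappa^2\,P(\kappa\ge L^{-1})\big)^{1/2}$. Together with (4) and Markov's inequality, this gives
$$P\big(\kappa\ge L^{-1},\ \Delta\le K^{-1/6}\big)\ge(1-\gamma)^4-o(1).$$
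It remains to show that, given such a transcript, an error occurs with probability $1-o(1)$.

The transcript fixes the partition. For any $F\subseteq\mathcal N$, the fraction of $X_1,\dots,X_n$ lying in $F$ has mean $\int_Ff\,d\mu$ and variance at most $1/n+\Delta=O(K^{-1/6})$. The corresponding statement holds for $X'$.

Let $\alpha_z,\alpha_z'$ be the masses of group $z$ under $f\,d\mu$ and $f'\,d\mu$. Then
$$\sum_z\min\{\alpha_z,\alpha_z'\}\ge\int_D\min\{f,f'\}\,d\mu\ge\kappa/L\ge L^{-2}.$$
Call a group *shared* if $\min\{\alpha_z,\alpha_z'\}\ge1/(2ML^2)$. The shared groups have total $\alpha$-mass at least $1/(2L^2)$. By Chebyshev's inequality, at least $n/(4L^2)$ of the $X_i$ lie in shared groups, except with probability $O(L^4K^{-1/6})$.

If two of them lie in one group, there is an error. Otherwise they occupy groups of total $\alpha'$-mass at least $n/(8ML^4)=\Omega(L^{-4})$. Since $X'$ is conditionally independent of $X$, Chebyshev's inequality shows that some $X_i'$ lies in one of these groups, except with probability $O(L^8K^{-1/6})=o(1)$. This proves (a).

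### D. Completing the proof of (b)

Condition on $\Pi_1$, and consider the $2k$ groups that do not contain the fixed draw, if there is one. For a set $\sigma$ of $k$ of these groups, let $u_\sigma$ be the probability that $X$ occupies exactly $\sigma$. Let $u_\sigma'$ be the probability that $X'$ occupies exactly the other $k$. The conditional success probability is
$$\sum_\sigma u_\sigma u_\sigma'\le\sum_\sigma\Big(\frac{u_\sigma+u_\sigma'}2\Big)^2\le\max_\sigma\frac{u_\sigma+u_\sigma'}2 .$$
Let $V$ be the union of the groups in a maximizing $\sigma$. Define $\mathcal F=\{\text{some }X_i\notin V\}$ and $\mathcal F'=\{\text{some }X_i'\in V\}$. Averaging over $\Pi_1$ gives $P(\mathcal F)+P(\mathcal F')\le2P_e$.

Put
$$\Lambda=\frac1k\sum_{i=1}^kf'(X_i)\,\mathbf 1\{f'(X_i)\le L\}.$$
Because $r=1$, the density $f'$ depends only on $X'$. Hence $\mathbb E\Lambda^2\le1+L/k=1+o(1)$. By (3), exchangeability and Cauchy–Schwarz,
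$$Q(U\in D\setminus V)\le\mathbb E[\Lambda\mathbf 1_{\mathcal F}]\le(1+o(1))\sqrt{P(\mathcal F)}.$$
Symmetrically, $Q(U\in D\cap V)\le(1+o(1))\sqrt{P(\mathcal F')}$. Adding these and using (4) gives $(1-\gamma)^2\le2\sqrt{P_e}+o(1)$. ∎

## Appendix B: Proof of Theorem 3

### A. Weights of output sequences

Fix $\mathbf y\in\mathcal Y^T$. Along this sequence, user $i$ sends the word
$$\Phi(i)=\big(\phi_t(i;y_1,\dots,y_{t-1})\big)_{t\le T}\in G^T.$$
For a tuple $x$ of users, of any length, put
$$\Phi(x)=\sum_i\Phi(x_i),\qquad w(x)=\prod_{t=1}^TW\big(y_t\mid\Phi(x)_t\big).$$
Then $w(x)$ is the probability of observing $\mathbf y$ when the entries of $x$ are the transmitters.

A *pattern* $v$ consists of $\mathbf y$ and a set of $K$ of the $M$ groups of $g_{\mathbf y}$, listed as $C_1,\dots,C_K$. There are at most $|\mathcal Y|^T(e\rho)^K$ patterns. Define
$$Z_v=\sum_{x\in C_1\times\dots\times C_K}w(x),\qquad\pi_v=K!\,N^{-K}Z_v,$$
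so that $P_s=\sum_v\pi_v$.

If $Z_v>0$, let $X$ have the law $w/Z_v$ on $C_1\times\dots\times C_K$. Since $w\le1$,
$$\log Z_v=H(X)+\mathbb E\log w(X)\le H(X).\tag{5}$$
We will use the Gibbs inequality: for any random tuple $V$ with values in a set $\mathcal A$,
$$\log\sum_{x\in\mathcal A}w(x)\ge H(V)+\mathbb E\log w(V).\tag{6}$$

### B. Adding users: proof of (a)

Let $Z_{v,j}^+$ be the sum of $w$ over $C_1\times\dots\times C_K\times C_j^p$. Run the scheme with $K+p$ independent uniform transmitters. Consider the event that the output is $\mathbf y$, that $C_j$ holds $p+1$ transmitters, and that every other $C_i$ holds one. These events are disjoint for distinct pairs $(v,j)$. Therefore
$$\frac{(K+p)!}{(p+1)!}\,N^{-K-p}\sum_v\sum_{j=1}^KZ_{v,j}^+\le1.\tag{7}$$
We bound $Z_{v,j}^+$ from below in three steps.

*1) The cost of exact copies.* Let $x$ be a $K$-tuple with $w(x)>0$, and let $x^{+j}$ be $x$ with $p$ further copies of $x_j$. In a slot where $x_j$ sends $a$, the state changes from some $b+a$ to $b+a+\bar a$. Since (U) fails, the observed output remains possible. Its probability is therefore at least $\eta$ times what it was.

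If at least $p$ entries of $x$ send $a$, the state does not change at all, because $\bar a+\bar a=\bar a$. So in each slot at most $p|G|$ choices of $j$ change the state. Consequently
$$\frac1K\sum_j\log w(x^{+j})\ge\log w(x)-\frac{p|G|T}K\log\frac1\eta.\tag{8}$$

*2) Hiding the copies.* Put $n=\lceil K/p\rceil$, so that $p(n-1)\le K-1$. Choose disjoint sets $R_1,\dots,R_p\subseteq[K]\setminus\{j\}$ of size $n-1$. Let $R_0$ be the rest of $[K]$, which contains $j$. For $i\in[p]$, put $D_i=R_i\cup\{j\}$ and $S_i=\Phi(X_{D_i})$, and write $S=(S_1,\dots,S_p)$.

Given $X$, draw $\tilde X^{(1)},\dots,\tilde X^{(p)}$ independently, taking $\tilde X^{(i)}$ from the conditional law of $X_{D_i}$ given $S_i$ alone. Let
$$V=\big(X_{R_0},\tilde X^{(1)},\dots,\tilde X^{(p)}\big).$$
After a fixed reordering, $V$ lies in $C_1\times\dots\times C_K\times C_j^p$. Moreover,
$$\Phi(V)=\Phi(X_{R_0})+\sum_{i=1}^pS_i=\Phi(X)+p\,\Phi(X_j),$$
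so $w(V)=w(X^{+j})$. Since $V$ determines $S$,
$$
\begin{aligned}
H(V)&=H(X_{R_0},S)+\sum_{i=1}^pH(X_{D_i}\mid S_i)\\
&=H(X_{R_0},S)+\sum_{i=1}^pH(X_{R_i}\mid X_j,S_i)+\sum_{i=1}^pH(X_j\mid S_i)\\
&\ge H(X)+\sum_{i=1}^pH(X_j\mid S_i).
\end{aligned}\tag{9}
$$
The last step uses subadditivity and the fact that $(X_{R_0},S)$ determines $(X_j,S_i)$.

*3) Averaging.* Choose $j$ and then $R_1,\dots,R_p$ uniformly at random. Each $D_i$ is a uniform $n$-subset of $[K]$, and $j$ is uniform in it. For a fixed $n$-set $D$,
$$\sum_{j\in D}H\big(X_j\mid\Phi(X_D)\big)\ge H(X_D)-T\log|G|.$$
By Han's inequality [18, Sec. 17.6], the average of $H(X_D)$ over $n$-subsets is at least $\frac nKH(X)$. So the average of $H(X_j\mid S_i)$ is at least $\big(H(X)-pT\log|G|\big)/K$.

Put $A=|G|^{p^2}\eta^{-p|G|}$. Combining the last bound with (5), (6), (8) and (9) gives
$$\frac1K\sum_j\log Z_{v,j}^+\ge\Big(1+\frac pK\Big)\log Z_v-\frac TK\log A .$$
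By the arithmetic–geometric mean inequality, $\sum_jZ_{v,j}^+\ge KA^{-T/K}Z_v^{1+p/K}$. Insert this in (7) and use $(K+p)!\ge(K!)^{1+p/K}$:
$$\sum_v\pi_v^{1+p/K}\le\frac{(p+1)!}K\,A^{T/K}.$$
By convexity, the left side is at least $P_s^{1+p/K}\big(|\mathcal Y|^T(e\rho)^K\big)^{-p/K}$. This proves (a).

### C. Removing a user: proof of (b)

Let $x^{-j}$ be $x$ without its $j$-th entry. Since (L) fails, removing a transmitter leaves every observed output possible. Also $(p+1)a=pa$ for all $a\in\mathcal X$. The state is thus unchanged whenever at least $p+1$ entries send the same symbol as $x_j$. Hence (8) holds with $x^{-j}$ in place of $x^{+j}$.

Let $Z_{v,j}^-$ be the sum of $w$ over $\prod_{i\ne j}C_i$. We have $H(X^{-j})\ge H(X)-\log|C_j|$, and the average of $\log|C_j|$ is at most $\log(N/K)$. Applying (6) to $X^{-j}$ and averaging as before gives
$$\sum_jZ_{v,j}^-\ge\frac{K^2}N\,\eta^{p|G|T/K}Z_v .$$

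Now run the scheme with $K-1$ transmitters. Since $M=K$, a pattern is just an output sequence. The events that the output is $\mathbf y$ and $C_j$ is the only unoccupied group are disjoint. Therefore
$$1\ge(K-1)!\,N^{1-K}\sum_{v,j}Z_{v,j}^-\ge K\,\eta^{p|G|T/K}P_s .\qquad∎$$

## Appendix C: Proof of Theorem 4

All random choices below are common randomness. The estimates hold for each fixed active set.

### A. A background signal, and proof of (a)

For positive rates $\lambda=(\lambda_a)_{a\in\mathcal X\setminus\{0\}}$, let $S_\lambda=\sum_an_aa$, where the $n_a$ are independent Poisson variables with means $\lambda_a$. The function $F_y(\lambda)=\mathbb EW(y\mid S_\lambda)$ satisfies
$$\partial F_y/\partial\lambda_a=\mathbb EW(y\mid S_\lambda+a)-\mathbb EW(y\mid S_\lambda).$$
Suppose that all these derivatives vanish identically. Comparing coefficients in the power series $e^{\sum_a\lambda_a}F_y(\lambda)$ shows that $W(y\mid s)$ does not depend on $s$, contrary to nontriviality. So we can fix $\lambda$, $a_*$ and $y_*$ with
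$$q_0:=\mathbb EW(y_*\mid S_\lambda)\ \ne\ q_1:=\mathbb EW(y_*\mid S_\lambda+a_*).$$
A *background symbol* equals each $a\neq0$ with probability $\lambda_a/K$, and is $0$ otherwise. The sum of $K-O(1)$ independent background symbols converges in law to $S_\lambda$.

Give each user an independent uniform name in $[K^3]$, and each name a codeword of $T$ independent background symbols. The active names are distinct with probability at least $1-1/K$.

Fix a name and its codeword. In the slots where that codeword equals $a_*$, the outputs are independent. They equal $y_*$ with probability $q_1+o(1)$ if the name is active, and $q_0+o(1)$ otherwise. There are $\Omega(T/K)$ such slots, except with probability $e^{-\Omega(T/K)}$. A frequency test therefore errs with probability $2e^{-\Omega(T/K)}$ at most. With $T=O(K\log K)$, a union bound shows that all names are classified correctly with probability $1-o(1)$. Give each active name its own group, and place the other users arbitrarily. This proves (a).

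### B. Certifying cells

Until Subsection E, assume that an *offset* $b\in G$ of our choice can be added to the state in every slot.

**Lemma 1.** *Assume (U), and put $\tau=\eta^2$. Given $m$ disjoint sets of users, called cells, a non-adaptive frame of $O(m)$ slots with offsets assigns marks to the cells. Except with probability $2^{1-m}$, the marks agree with those of an ideal rule having these properties:*

1. *A cell with no active user is marked "empty" with probability at least $\tau$. No other cell is marked "empty".*
2. *A cell with one active user is marked "single" with probability at least $\tau$. No cell with two or more is marked "single".*
3. *If (L) holds, no cell without active users is marked "single".*

*Proof.* For $a\in\mathcal X$, let $d(a)$ be the least $d\ge1$ with $\bar a+da=\bar a$. The elements $\bar a+na$ form a cyclic group of order $d(a)$.

We first show how to learn all cell counts modulo $d=d(a)$ when $d\ge2$. Choose a uniformly random collection of cells. Their active users send $a$ in $|G|$ slots, with offsets $\bar a+b$ for $b\in G$. The law of these outputs depends only on the number of senders modulo $d$. Distinct residues give distinct laws because the channel is reduced. Let $\zeta<1$ be the largest Bhattacharyya coefficient between two of these laws.

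Two distinct vectors in $\mathbb Z_d^m$ have different sums over the random collection with probability at least $1/2$. After $Cm$ repetitions, maximum likelihood decoding thus errs with probability at most $d^m\big(\frac{1+\zeta}2\big)^{Cm}\le2^{-m}$, for a suitable constant $C$. The ideal rule is the rule below with the true residues in place of the decoded ones.

Take $a,b,y$ from (U) and put $d=d(a)$. For large $n\equiv1\pmod d$ we have $na=\bar a+a$. So there is a largest positive $n_0\equiv1\pmod d$ with $W(y\mid b+n_0a)>0$.

Each cell gets two slots in which only its users send $a$, with offsets $b+n_0a$ and $b+(n_0-1)a$. Mark the cell "empty" if the first output is $y$ and its count is $0$ modulo $d$. Mark it "single" if the second output is $y$ and its count is $1$ modulo $d$. Maximality of $n_0$ gives properties 1 and 2, with $\eta$ in place of $\tau$.

If (L) holds with symbol $a'$, add one requirement for "single". When $d(a')\ge2$, require the count to be $1$ modulo $d(a')$. Otherwise there are $b',y'$ with $W(y'\mid b'+a')>0=W(y'\mid b')$. In that case require output $y'$ in a third slot, in which the cell sends $a'$ with offset $b'$. Either requirement gives property 3 and costs at most another factor $\eta$. ∎

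### C. One round

**Lemma 2.** *Assume (U). Let a commonly known pool of users contain at most $k$ active users, and let $L\ge2$ be an integer. One round of $O(\log L)$ frames, each with $4k$ cells, produces disjoint subsets of the pool, called classes. With ideal marks:*

1. *Each class holds at most one active user, and exactly one if (L) holds.*
2. *The expected number of classes without an active user is at most $k/L$.*
3. *The expected number of active users of the pool outside all classes is at most $3k/L$.*

*Proof.* Give each user in the pool an independent uniform name in $[kL]$. Choose $J=O(\log L)$ with $(1-\tau/2)^J\le L^{-2}$. Run $2J$ frames. In each frame, every name is assigned to an independent uniform cell.

A name *survives* if none of its cells in the first $J$ frames is marked "empty". All active names survive. In each frame, an inactive name avoids the cells of all active names with probability at least $3/4$. It therefore survives with probability at most $L^{-2}$. The expected number of inactive survivors is at most $k/L$, so there are at most $2k$ survivors with probability at least $1-1/L$.

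A survivor is *accepted* if, in one of the last $J$ frames, its cell contains no other survivor and is marked "single". The holders of each accepted name form a class. All active users in such a cell hold that name, which proves 1. The bound on inactive survivors proves 2.

An active user shares its name with another active user with probability at most $1/L$. If it does not, and there are at most $2k$ survivors, each of the last $J$ frames accepts its name independently with probability at least $\tau/2$. The user is thus missed with probability at most $2/L+L^{-2}\le3/L$. ∎

### D. Several rounds

If $\log^{(r)}K<2$, decrease $r$ to the largest value with $\log^{(r)}K\ge2$. That quantity is then below 4, so this costs only a constant factor. Put $\ell_j=\log^{(r-j+1)}K$ for $j\le r$, and $\ell_{r+1}=K$. Then $\ell_{j+1}=2^{\ell_j}$ and $\ell_j\ge2^j$.

For a large constant $A$, apply Lemma 2 in round $j$ with
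$$k_1=K,\qquad k_j=\lceil K/\ell_j^2\rceil\ \ (j\ge2),\qquad L_j=\lceil A\ell_{j+1}^3\rceil,$$
and remove the resulting classes from the pool. Since $\log L_j=O(\ell_j)$, the number of slots is
$$O\Big(K\ell_1+\sum_{j\ge2}K/\ell_j\Big)=O\big(K\log^{(r)}K\big).$$
Since $k_j\ge K/\log^2K$, all marks are ideal with probability $1-o(1)$.

Say that round $j<r$ *overflows* if it leaves more than $k_{j+1}$ active users in the pool, and that round $r$ overflows if it leaves any. By Markov's inequality, round $j$ is the first to overflow with probability at most $3/(A\ell_{j+1})$. These probabilities sum to at most $3/A$.

Without overflow, every active user lies in a class of its own. Under (L) there are no other classes. Otherwise $\rho>1$, and the expected number of unoccupied classes created up to the first overflow is at most $\sum_jk_j/L_j\le K/A$. This number exceeds $(\rho-1)K$ with probability at most $1/(A(\rho-1))$.

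Make each class a group and place the remaining users arbitrarily. For large $A$ and $K$, the error probability is at most $\epsilon/2$.

### E. Removing the offsets: proof of (b)

Every $b\in G$ is a sum of at most $|G|$ input symbols, since a shortest representation has distinct partial sums. So $|G|$ active users with distinct known roles can produce every offset. We call them helpers.

Fix a large constant $n$. Independently place each user in one of the sets $H_1,\dots,H_n$, each with probability $n^{-2/3}/K$, and in the initial pool otherwise. These sets hold $n^{1/3}$ active users on average, and some set holds two with probability at most $n^{-1/3}$. For large $n$, with probability at least $1-\epsilon/4$, no set holds two active users and at least $|G|$ sets hold one.

In the first round, do both of the following:

- For each $i$, use a constant number of slots in which $H_i$ sends $a_*$ and the pool sends fresh background symbols. As in Subsection A, frequency tests find the occupied sets with total error probability at most $\epsilon/4$.
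- Run the first round of Subsection D separately for each of the $\binom n{|G|}$ choices of sets to act as helpers.

The decoder keeps the run that used the first $|G|$ occupied sets. When the tests are correct, this choice depends only on the occupancies, and so is independent of the randomness within the runs. The same helpers serve in later rounds, and each occupied $H_i$ becomes a class. The length grows by a constant factor, no round is added, and $P_e\le\epsilon$.

### F. Proof of (c)

Replace Lemma 2 by the following round. Give the pool random names in $[kL]$, and each name a uniform codeword in $\mathbb Z_q^t$. There are at most $\binom{kL+k}k\le(e(L+1))^k$ possible vectors of active counts. They are distinct modulo $q$, and any two give the same output with probability $q^{-t}$. Hence
$$t\log q=k\log\big(e(L+1)\big)+O(\log K)$$
suffices to recover the counts with error probability $1/K$. Accept the names with count one. At most $k/L$ active users remain on average.

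Use the parameters of Subsection D with $A=1$, except that $L_1=\lceil\ell_1\ell_2\rceil$ and $k_2=\lceil K/\ell_2\rceil$. The first round costs $(1+o(1))K\ell_1$ bits. With probability at least $1-1/\ell_1$ it leaves fewer than $K/\ell_2$ active users, which means none if $r=1$. The later rounds cost $O(K)$ bits in total and fail with probability $o(1)$. ∎

## Appendix D: Proof of Theorem 1

The upper bounds are parts (a) and (b) of Theorem 4. For the lower bounds, a scheme with $P_e\le\epsilon$ has success probability $P_s\ge1-\epsilon-1/K$ on independent draws.

If (U) fails, or if (L) fails and $\rho=1$, Theorem 3 gives $T_\infty=\Omega(K\log K)$.

It remains to show that $T_r=\Omega(K\log^{(r)}K)$ on every channel. Choose $\gamma$ with $(1-\gamma)^4>\epsilon$, and take $\beta=1/100$. There is a constant $\ell_0$ such that
$$T_r\log|G|>\frac{\gamma}{200}K\log^{(r)}K\qquad\text{whenever }\log^{(r)}K\ge\ell_0,$$
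since otherwise a sequence of schemes would contradict Theorem 2(a).

When $\log^{(r)}K<\ell_0$, it suffices to show $T=\Omega(K)$. By Maclaurin's inequality, a fixed partition into $M$ groups separates $K$ independent draws with probability at most $\prod_{i<K}(1-i/M)\le e^{-K(K-1)/(2M)}$. A scheme uses at most $|\mathcal Y|^T$ partitions, so
$$P_s\le|\mathcal Y|^Te^{-K(K-1)/(2M)}.$$
This gives $T=\Omega(K)$. ∎
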